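\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\supp}{supp}

\title{Non-reversible generalized Wishart processes: steady state,
exponential time scales, and commutativity of the limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the eigenvalues of the diffusion on positive $n\times n$ matrices
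$dX=(\beta n)^{-1/2}(g(X)dWh(X)+h(X)dW^*g(X))+b(X)dt$, with $g(0)=0$, and
their analogues for every $\beta\ge1$. They are not reversible unless $g^2$ is
linear. We assume that the coefficients are analytic, that they confine the
particles at $0$ and at infinity, and that the interaction satisfies a
monotonicity-type inequality, which holds whenever $g^2$ and $h^2$ are concave.
The drift may have any number of wells. We identify the large $n$ limit of the
spectral measure in the steady state. For bounded initial data, we show that the
mean-field flow converges, and that at time $e^{\beta ns/2}$ the spectral
measure has a deterministic limit, characterized by two rules on barrier
heights. As $s$ grows, this limit moves continuously from $\lim_t\lim_n$ to
$\lim_n\lim_t$. The proof writes the dynamics as a reversible gas with a
feedback that contracts the Kolmogorov distance.
\end{abstract}

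\section{Introduction}

For a probability measure $\mu$ on $[0,\infty)$ we write $F_\mu(x)=\mu([0,x])$
and $\langle\mu,f\rangle=\int f\,d\mu$. The Kolmogorov distance is
$\|\mu-\nu\|=\sup|F_\mu-F_\nu|$. The segment with endpoints $x$ and $y$, in
either order, is $[x,y]$. Fix $\beta\ge1$ and a symmetric function $N$ on
$[0,\infty)^2$, and put
\[
\eps=\frac2{\beta n},\qquad \sigma(x)=\frac{N(x,x)}2,\qquad
K(x,y)=\frac{N(x,y)}{x-y}.
\]
We consider particles $0<\lambda^1_t<\dots<\lambda^n_t$, driven by independent
Brownian motions through
\begin{equation}\label{sde}
d\lambda^i_t=\sqrt{2\eps\sigma(\lambda^i_t)}\,dB^i_t+
\Big(b_n(\lambda^i_t)+\frac1n\sum_{j\ne i}K(\lambda^i_t,\lambda^j_t)\Big)dt,
\qquad \nu^n_t=\frac1n\sum_{i=1}^n\delta_{\lambda^i_t}.
\end{equation}
For $N(x,y)=g^2(x)h^2(y)+g^2(y)h^2(x)$ and $\beta=1,2$, these are the
eigenvalues of the generalized Wishart processes of \cite{GM,MP,SYY}. Bru's
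process \cite{Bru} has $N=x+y$ and an affine drift.

For Bru's process, Kahn \cite{Kahn} computed the mean-field flow by rectangular
free convolution, and proved that the limits $n\to\infty$ and $t\to\infty$
commute. That proof compares two explicit objects, the flow and the invariant
law. For \eqref{sde} neither is explicit in general, and there is no
reversibility (Section~\ref{s:matrix}). This paper determines both iterated
limits, and the limits along all intermediate time scales. The following
assumptions are in force throughout.

\begin{enumerate}[label=(H\arabic*)]
\item $N$ and $b$ are real analytic near $[0,\infty)^2$ and $[0,\infty)$. We
have $N(0,0)=0$, $N>0$ on the rest of $[0,\infty)^2$, and $\sigma'(0)>0$. The
$b_n$ are smooth and converge to $b$ locally uniformly on $[0,\infty)$.
\item $b(0)>\sup_{y>0}N(0,y)/y$, and $\sigma(x)=o(x^2)$ at infinity. For some
$c_0,C_0>0$,
\[b_n(x)\le C_0-c_0(1+x),\qquad N(x,y)\le C_0(1+x)(1+y).\]
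\item For all $0\le x<r$, with $N(x,0)/x$ read as $\sigma'(0)$ at $x=0$,
\[2\int_0^r\big(\partial_yK(x,y)\big)_-\,dy<\frac{N(x,0)}x+\frac{N(x,r)}{r-x}.\]
\end{enumerate}
Assumption (H3) does not involve the drift. It holds when $\partial_yK\ge0$ off
the diagonal, which is the spectral dominance condition of \cite{BDLL,BLL}.

The mean-field equation associated with \eqref{sde} is, for smooth $f$,
\begin{equation}\label{mf}
\frac d{dt}\langle\nu_t,f\rangle=\Psi_f(\nu_t),\qquad
\Psi_f(\mu)=\langle\mu,bf'\rangle+
\frac12\iint N(x,y)\frac{f'(x)-f'(y)}{x-y}\mu(dx)\mu(dy).
\end{equation}
Let $\cS_0$ be the set of its compactly supported stationary solutions. We shall
see that for $\mu\in\cS_0$ the velocity
$v_\mu(x)=b(x)+\mathrm{p.v.}\!\int K(x,y)\mu(dy)$ is continuous on $(0,\infty)$
and vanishes on $\supp\mu\subset(0,\infty)$. The \emph{effective potential} of
$\mu$ is
\[U_\mu(x)=-\int_1^x\frac{v_\mu(z)}{\sigma(z)}\,dz.\]
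The set $\cS_0$ may have several elements. Our first result says which one the
particles select.

\begin{theorem}[Steady state]\label{th:steady}
Assume (H1)--(H3). There is exactly one $\mu_*\in\cS_0$ whose support consists
of global minima of $U_{\mu_*}$. There is $S_*<\infty$ such that, whenever
$\sup_n\E\langle\nu^n_0,x\rangle<\infty$,
\[\lim_{n\to\infty}\ \sup_{t\ge e^{S_*/\eps}}\E\|\nu^n_t-\mu_*\|=0 .\]
In particular, under any sequence of invariant laws of \eqref{sde}, the
empirical measure converges to $\mu_*$ in probability.
\end{theorem}

For $s>0$, let $\cS_s$ be the set of $\mu\in\cS_0$ such that
\begin{equation}\label{stab}
x\in\supp\mu,\quad U_\mu(y)<U_\mu(x)\qquad\Longrightarrow\qquad
\max_{[x,y]}U_\mu\ge U_\mu(x)+s .
\end{equation}
In words, a particle has to climb at least $s$ to reach a lower level.

\begin{definition}\label{def}
An \emph{Arrhenius flow} is a weakly continuous curve $(\bar\nu_s)$, indexed by
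$[0,S]$ or $[0,\infty)$, which obeys two rules.
\begin{enumerate}[label=(\Alph*)]
\item $\bar\nu_s\in\cS_s$ for every $s$.
\item Let $x,y>0$. Suppose that $\bar\nu_s([x,y])=0$ and
$U_{\bar\nu_s}(y)-U_{\bar\nu_s}(x)>s$ for all $s$ in an interval. Then, on this
interval, the mass that $\bar\nu_s$ puts on the $x$ side of the segment $[x,y]$
is nondecreasing.
\end{enumerate}
\end{definition}

\begin{theorem}[Limit on every time scale]\label{th:main}
Assume (H1)--(H3).
\begin{enumerate}[label=(\roman*)]
\item Each element of $\cS_0$ is the starting point of exactly one Arrhenius
flow on $[0,\infty)$. The Kolmogorov distance between two flows is
nonincreasing, and every flow equals $\mu_*$ for $s\ge S_*$.
\item Suppose that the $\nu^n_0$ are carried by a fixed interval $[0,R_0]$ and
converge weakly in probability to a non-random $\nu_0$. Then for each $t$,
$\nu^n_t$ converges weakly in probability to a non-random $\nu_t$. This curve
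solves \eqref{mf}, and has a limit $\nu_\infty\in\cS_0$ as $t\to\infty$. If
$\bar\nu$ is the Arrhenius flow started at $\nu_\infty$, then for every
$S<\infty$ and every sequence $t_n\to\infty$,
\begin{equation}\label{conv}
\sup_{t_n\le t\le e^{S/\eps}}\big\|\nu^n_t-\bar\nu_{\eps\log t}\big\|
\longrightarrow0\quad\text{in probability.}
\end{equation}
\end{enumerate}
\end{theorem}

The flow does not depend on $\beta$, which only sets the clock. Put
$\bar\nu_\infty=\mu_*$.

\begin{corollary}[Commutativity of the limits]\label{cor}
Under the assumptions of Theorem~\ref{th:main}(ii), if $t_n\to\infty$ and
$\frac2{\beta n}\log t_n\to s\in[0,\infty]$, then $\nu^n_{t_n}\to\bar\nu_s$ in
probability. Moreover
\[
\lim_{t\to\infty}\lim_{n\to\infty}\nu^n_t=\bar\nu_0,\qquad
\lim_{n\to\infty}\lim_{t\to\infty}\nu^n_t=\mu_*,
\]
the second limit meaning $\lim_n\limsup_t\E\|\nu^n_t-\mu_*\|=0$. The limits
commute for all such initial data if and only if $\cS_0=\{\mu_*\}$. For $s>0$,
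$\nu^n_{e^{s/\eps}}\to\mu_*$ for all such initial data if and only if
$\cS_s=\{\mu_*\}$.
\end{corollary}

\paragraph{}
Ma{\l}ecki and P\'erez \cite{MP} and Song, Yao and Yuan \cite{SYY} derived
\eqref{mf} on bounded time intervals. Bertucci, Debbah, Lasry and Lions
\cite{BDLL,BLL} studied equations of this kind through a comparison principle
for distribution functions, a point of view that we borrow.

The long time results that we know concern reversible models. For the free
Fokker--Planck equation, Li, Li and Xie \cite{LLX} proved convergence to
equilibrium for convex potentials. Donati-Martin, Groux and Ma\"ida \cite{DGM}
did so for quartic double wells with a single stationary measure. Biane and
Speicher \cite{BS} showed that mass can stay trapped when the wells are deep.
In these models the flow decreases a free energy, and the invariant law is a
Gibbs measure, whose limit is given by large deviations \cite{BAG}. The
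condition that defines $\mu_*$ is then the Euler--Lagrange condition of the free
energy. Theorem~\ref{th:steady} shows that this condition still selects the
limit without reversibility. For a finite-dimensional diffusion with a nonlinear
generator, limits that vary continuously with the logarithm of time were found
by Freidlin and Koralov \cite{FK}.

\paragraph{}
The main new step is Lemma~\ref{l:split}. We split $K$ into the kernel
$2\kappa\sigma(x)\coth\kappa(x-y)$, which defines a reversible gas, and a smooth
remainder. The remainder is not small, since $\kappa$ has to be large. But the
gas stiffens as $\kappa$ grows. In the end, an error $r$ in the measure that
generates the remainder displaces the gas by at most $\theta r$ in Kolmogorov
distance, with $\theta<1$, uniformly in time. We analyze the gas on exponential
time scales with the remainder frozen, and then iterate this estimate. The
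iteration is inspired by the small-gain theorems of control theory
\cite{Sontag}.

\paragraph{}
Section~\ref{s:matrix} relates the assumptions to the matrix model, and
Section~\ref{s:ex} gives an explicit case where the limits differ.
Section~\ref{s:tools} gathers standard tools. The proofs are in
Section~\ref{s:proofs}.

\section{The matrix framework}\label{s:matrix}

Let $W$ be an $n\times n$ matrix of independent Brownian motions, real for
$\beta=1$ and of the form $B^1+\mathrm iB^2$ for $\beta=2$. By \cite{GM}, the
eigenvalues of
\[
dX_t=\frac1{\sqrt{\beta n}}\big(g(X_t)dW_th(X_t)+h(X_t)dW_t^*g(X_t)\big)
+b_n(X_t)dt
\]
solve \eqref{sde} with $N(x,y)=g^2(x)h^2(y)+g^2(y)h^2(x)$.

\begin{proposition}[Concave coefficients]\label{p:concave}
Let $g^2,h^2$ be analytic and concave on $[0,\infty)$, with $g(0)=0$, $g>0$ on
$(0,\infty)$, $h>0$ and $g(x)h(x)=o(x)$ at infinity. Let $b_n=b$ be analytic,
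with $b(0)>(g^2)'(0)h^2(0)$ and $\limsup_{x\to\infty}b(x)/x<0$. Then (H1)--(H3)
hold. If $g^2$ is not linear and $n\ge2$, then \eqref{sde} is not reversible.
\end{proposition}

An example is $g^2(x)=x/(1+x)$, $h=1$. The $n\times m$ Wishart process of
\cite{Kahn}, with a positive restoring force, also satisfies (H1)--(H3) when
$n/m\to\alpha\in(0,1)$. After a linear change of time it has $N=x+y$ and
$b_n(x)=\frac mn(1-cx)$ with $c>0$. The hard edge case $\alpha=1$ is excluded by
(H2).

\section{Application to a process with two wells}\label{s:ex}

Take $h=1$ and any $\sigma=g^2$ allowed by Proposition~\ref{p:concave}. Let
$P(x)=(x-1)(x-2)(x-3)(x-4)$ and $x_0\in(2,3)$. Let $\mu$ be the probability
measure with density $c\,|x-x_0|\sqrt{-P(x)}/x$ on $[1,2]\cup[3,4]$, and let
$G_\mu(z)=\int\mu(dy)/(z-y)$. With the branch $\sqrt{P(z)}\sim z^2$, set
\[
q(z)=2G_\mu(z)+2\pi c\,\frac{(z-x_0)\sqrt{P(z)}}z,\qquad
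b(x)=-\sigma(x)q(x)+\int\frac{\sigma(x)-\sigma(y)}{x-y}\mu(dy).
\]
Let $h_1$ and $h_2$ be the integrals of $2\pi c\,|x-x_0|\sqrt{|P(x)|}/x$ over
$[2,x_0]$ and $[x_0,3]$. Choose $x_0$ close enough to $2$ that $h_1<h_2$.

\begin{proposition}[The limits need not commute]\label{p:ex}
With $b_n=b$, assumptions (H1)--(H3) hold, and $\mu\in\cS_0\setminus\{\mu_*\}$.
The Arrhenius flow started at $\mu$ satisfies $\bar\nu_s=\mu$ if and only if
$s\le h_1$.
\end{proposition}

\section{Useful tools}\label{s:tools}

We write ``w.h.p.''\ for ``with probability tending to one as $n\to\infty$''.
Constants $C,c>0$ do not depend on $n$. Topological terms refer to weak
convergence. We use freely that weak convergence to an atomless measure implies
convergence in Kolmogorov distance.

\subsection{Logarithmic potentials}

Fix $R,\kappa>0$, and let $\Lambda(x)=\log\sinh(\kappa|x|)$. This function is
concave on each side of $0$. In this subsection, $\mu$ is a probability measure
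on $[0,R]$ with density at most $C(R-x)^{-1/2}$, so that $\Lambda*\mu$ is
continuous.

\begin{lemma}\label{l:pot}
Let $\mu_l\to\mu$ be finite positive measures on $[0,R]$, and let $\rho>0$. On
$[0,R]$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Lambda*\mu_l\le\Lambda*\mu+o(1)$ uniformly;
\item $\Lambda*\mu_l\ge\Lambda*\mu-o(1)$ uniformly at distance at least $\rho$
from $\supp\mu_l$;
\item $\Lambda*\mu_l\to\Lambda*\mu$ in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_\rho(x)=\Lambda(|x|\vee\rho)\ge\Lambda(x)$. Then
$\Lambda_\rho*\mu_l\to\Lambda_\rho*\mu$ uniformly, and
$\Lambda_\rho*\mu\to\Lambda*\mu$ uniformly as $\rho\to0$. This gives (a) and
(b). Since $\int_0^R\Lambda*\mu_l\to\int_0^R\Lambda*\mu$, (c) follows from (a).
\end{proof}

\begin{lemma}\label{l:ldp}
Let $I_1,\dots,I_p\subset[0,R]$ be disjoint intervals, of positive $\mu$-mass,
which carry $\mu$. Let $V$ be continuous on their closures. Suppose that
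$V-2\Lambda*\mu$ attains its minimum over $\bar I_j$ at $\mu$-almost every point
of $I_j$. Consider the law proportional to
\[\exp\Big(-\frac1\eps\Big[\sum_iV(x_i)-\frac2n\sum_{i<j}\Lambda(x_i-x_j)\Big]\Big)dx\]
on configurations with $n_j$ points in $I_j$, where $\sum n_j=n$ and
$n_j/n\to\mu(I_j)$. For every neighborhood of $\mu$, the empirical measure lies
outside it with probability $O(e^{-cn^2})$.
\end{lemma}

\begin{proof}
This is the argument of \cite{BAG}, see also \cite[Section 2.6]{AGZ}. Consider
the lower semicontinuous energy $\cE(\nu)=\langle\nu,V-\Lambda*\nu\rangle$ on
the compact set of measures $\sum\nu_j$, where $\nu_j$ is carried by $\bar I_j$
and has mass $\mu(I_j)$. When $\cE(\nu)$ is finite,
\[
\cE(\nu)-\cE(\mu)=\langle\nu-\mu,V-2\Lambda*\mu\rangle
-\iint\log|e^{2\kappa x}-e^{2\kappa y}|\,(\nu-\mu)(dx)(\nu-\mu)(dy).
\]
The first term is nonnegative. The second, with its sign, is a logarithmic
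energy, and is positive for $\nu\ne\mu$. Truncating $\Lambda$ bounds the
unnormalized mass of a closed set by $\exp(-\frac n\eps(\inf\cE-o(1)))$.
Jensen's inequality, with $n_j$ independent samples of $\mu(\cdot\,|I_j)$ in
each $I_j$, bounds the total mass from below by
$\exp(-\frac n\eps(\cE(\mu)+o(1)))$.
\end{proof}

\subsection{Semiconvex Langevin dynamics}\label{s:lang}

On the convex set $\{0<u_1<\dots<u_n\le L\}$, let
\[
\hat H(u)=-a\sum_i\log u_i-\frac2n\sum_{i<j}\log(u_j^2-u_i^2)+H_1(u),
\]
where $a\ge\eps$, $H_1$ is smooth and $\|\nabla^2H_1\|\le C_1$. The first two
terms are convex. The equation $dX=\sqrt{2\eps}\,dB-\nabla\hat H(X)dt$, reflected
at $u_n=L$, therefore has a unique strong solution \cite{CL}. It is reversible
for $\pi\propto e^{-\hat H/\eps}du$, with carr\'e du champ
$\Gamma(f)=\eps|\nabla f|^2$. The density of $\pi$ vanishes to order at least
one on the faces $u_1=0$ and $u_i=u_{i+1}$, so these are never hit. For a
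probability density $\varphi$ with respect to $\pi$, let
$\cI(\varphi)=\int\Gamma(\sqrt\varphi)\,d\pi$. This functional is convex.

\begin{lemma}\label{l:lang}
The following bounds hold uniformly in the starting point, with constants that
depend only on $\beta,L,C_1$ (and $t$).
\begin{enumerate}[label=(\alph*),nosep]
\item The density $\varphi_t$ of $X_t$ satisfies
$\int_1^\infty\cI(\varphi_t)\,dt\le Cn^2$.
\item Two independent copies with the same starting point satisfy
$\E|X_t-Y_t|^2\le C_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we use the coupling of \cite{ATW}. Start $X$ at $x$ and $Y$ at $y$, with
the same noise. Until they meet, give $Y$ an extra drift of norm $(C_1+1)|x-y|$
pointing to $X$. By semiconvexity they meet before time $1$. Girsanov's theorem
gives $\mathrm{Ent}(P_1(x,\cdot)|P_1(y,\cdot))\le C|x-y|^2/\eps\le Cn^2$.
Averaging over $y\sim\pi$ gives $\mathrm{Ent}(P_1(x,\cdot)|\pi)\le Cn^2$, and
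this entropy bounds $4\int_1^\infty\cI(\varphi_t)dt$. For (b), the drift of
$|X-Y|^2$ is at most $2C_1|X-Y|^2+4\eps n$.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Confinement and mean-field limit}

For large $n$, \eqref{sde} has a unique global strong solution in the open
chamber. Indeed, the coefficients are smooth there. The drift of
$\sum\lambda^i$ is bounded above, which excludes explosion. Writing
$K=2\sigma(x)/(x-y)+\text{smooth}$ and using the first condition of (H2), one
sees that the drift of $\sum\log\lambda^i$ is bounded below on bounded sets.
McKean's argument then excludes hitting $0$. Away from $0$ and $\infty$, the
change of variable
\begin{equation}\label{lamperti}
u(x)=\int_0^x\sigma(z)^{-1/2}dz
\end{equation}
gives Dyson's Brownian motion plus a bounded drift. This has no collisions,
since $\beta\ge1$.

Fix $R_0\ge0$, and put $A=\max(8C_0/c_0,\,2+2R_0)$ and $R_1=8A^2$. We call a
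sequence of solutions \emph{confined} if
$\sup_{t\le e^{S/\eps}}\nu^n_t((R_1,\infty))\to0$ in probability for every $S$.

\begin{lemma}\label{l:conf}
(a) Solutions started in $[0,R_0]$ are confined. (b) If
$\sup_n\E\langle\nu^n_0,x\rangle<\infty$ and $\tau_n\ge n$, the shifted solutions
$(\lambda_{\tau_n+t})_{t\ge0}$ are confined. (c) Every element of $\cS_0$ is
carried by $[0,R_1]$.
\end{lemma}

\begin{proof}
Let $m_k=\langle\nu^n_t,(1+x)^k\rangle$. By It\^o's formula and (H2), the drift
of $m_1$ is at most $C_0-c_0m_1$. For $k\ge2$, the drift of $m_k$ is at most
\begin{equation}\label{mom}
k\Big(-c_0m_k+2C_0\sum_{j=1}^{k-1}m_jm_{k-j}\Big)+C_k\eps m_k .
\end{equation}
Let $L_1=A$ and $L_k=A\sum_{j=1}^{k-1}L_jL_{k-j}$. This is the Catalan
recursion, so $A^k\le L_k\le(4A^2)^k$. If $m_j\le L_j$ for $j<k$ and
$m_k\ge L_k/2$, then $Y=\log(2m_k/L_k)$ has drift at most $-c$ for large $n$,
where $c=c_0/4$. For every $\zeta>0$ we have
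$\sigma(x)(1+x)^{2k-2}\le\zeta(1+x)^{2k}+C_{k,\zeta}$. The quadratic variation
of $Y$ thus has rate at most $2\eps k^2(\zeta+C_{k,\zeta}/n)$, hence at most
some $w_n=o(\eps)$.

Let $a_n=2c/w_n$ and $\psi(Y)=e^{a_nY_+}-1-a_nY_+$. While the lower moments obey
their bounds, $\psi(Y)$ has drift at most $ca_n$. Starting from $Y\le0$, the
probability that $Y$ reaches $\log2$ during this period and before time
$e^{S/\eps}$ is therefore at most $ca_ne^{S/\eps}/\psi(\log2)$, which tends to
$0$.

In case (a), $m_k\le L_k/2$ initially. By induction on $k$, w.h.p.\ $m_k\le L_k$
up to time $e^{S/\eps}$. Then $\nu^n_t((R_1,\infty))\le2^{-k}$, and $k$ is
arbitrary. In case (b), $\E m_1$ is bounded at all times, so w.h.p.\ $m_1\le n$
at time $\tau_n-n$. Since $m_k\le(nm_1)^k$, the negative drift brings
$m_1,m_2,\dots,m_k$ below $L_1/2,L_2/2,\dots,L_k/2$ one after the other, each
within time $\sqrt n$ w.h.p. We conclude as before. For (c), the computation
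\eqref{mom} applied to $\Psi_f(\mu)=0$ gives $m_k\le L_k$ for all $k$.
\end{proof}

\begin{lemma}\label{l:mf}
Equation \eqref{mf} has at most one continuous solution carried by $[0,R_1]$
with a given initial value. Under the assumptions of Theorem~\ref{th:main}(ii),
this solution exists, and $\nu^n_t\to\nu_t$ in probability for each $t$.
\end{lemma}

\begin{proof}
Let $f$ be smooth with compact support in $[0,\infty)$. Then $\Psi_f$ is bounded
and continuous. The process $\langle\nu^n_t,f\rangle$ has drift
$\Psi_f(\nu^n_t)+o(1)$, and its quadratic variation has rate $O(n^{-2})$. With
Lemma~\ref{l:conf}, this gives tightness on bounded time intervals. The limit
points solve \eqref{mf} and are carried by $[0,R_1]$.

Uniqueness follows by Ovsyannikov's method. Let $\nu,\nu'$ be two solutions with
the same initial value. Let $D_\rho(t)$ be the supremum of
$|\langle\nu_t-\nu_t',f\rangle|$ over all $f$ holomorphic and bounded by $1$ on
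the complex $\rho$-neighborhood of $[0,R_1]$. We have
$\Psi_f(\nu_t)-\Psi_f(\nu_t')=\langle\nu_t-\nu_t',\tilde f\rangle$, where
\[
\tilde f(x)=b(x)f'(x)+\frac12\int N(x,y)\frac{f'(x)-f'(y)}{x-y}(\nu_t+\nu'_t)(dy).
\]
Fix a small $\rho_0$, and let $\rho_0/2\le\rho'<\rho\le\rho_0$. By Cauchy's
estimate and the maximum principle, $|\tilde f|\le C/(\rho-\rho')$ on the
$\rho'$-neighborhood. Hence $D_\rho(t)\le\frac C{\rho-\rho'}\int_0^tD_{\rho'}$.
Iterating $p$ times gives $D_{\rho_0}(t)\le2(2Cpt/\rho_0)^p/p!$. This tends to
$0$ when $2eCt<\rho_0$, and the argument can be restarted.
\end{proof}

\subsection{A reversible gas inside the dynamics}

Fix $R>R_1$ so large that
\begin{equation}\label{R}
b(x)+K(x,y)<0\qquad\text{for }x\ge R,\ y\le R_1 .
\end{equation}
For $\kappa>0$, define
\[
K^\circ(x,y)=2\kappa\sigma(x)\coth\kappa(x-y),\qquad J=K-K^\circ,\qquad
\gamma(x)=2\kappa\sigma(x)(1+\coth\kappa x).
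\]
The poles cancel, so $J$ is analytic. It is bounded on $[0,R]\times[0,\infty)$.
The kernel $K^\circ(x,\cdot)$ increases on each side of $x$. The function
$\gamma(x)=K^\circ(x,0)-K^\circ(x,\infty)$ is continuous and positive on
$[0,R]$, with $\gamma(0)=2\sigma'(0)$.

\begin{lemma}[Splitting]\label{l:split}
There are $\kappa>0$ and $\theta\in(0,1)$ such that
\[\int_0^R|\partial_yJ(x,y)|\,dy\le\theta\gamma(x)\qquad\text{for all }x\in[0,R].\]
\end{lemma}

\begin{proof}
Let $r=R+1$ and $\Xi_\kappa(x)=\int_0^r|\partial_yJ|\,dy-\gamma(x)$. This is
continuous on $[0,R]$. From $|a|=a+2a_-$ we get
\[
\Xi_\kappa(x)=-\frac{N(x,0)}x-\frac{N(x,r)}{r-x}
+\frac{4\kappa\sigma(x)}{e^{2\kappa(r-x)}-1}
+2\int_0^r\Big(\partial_yK(x,y)-\frac{2\kappa^2\sigma(x)}{\sinh^2\kappa(x-y)}\Big)_-dy .
\]
As $\kappa\uparrow\infty$, the third term decreases to $0$ and the fourth
decreases to $2\int_0^r(\partial_yK)_-$. By (H3), the open sets
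$\{\Xi_\kappa<0\}$ increase to $[0,R]$. By compactness, one of them is all of
$[0,R]$. For this $\kappa$, the continuous function
$\gamma^{-1}\int_0^r|\partial_yJ|$ has maximum less than $1$.
\end{proof}

We fix such $\kappa$ and $\theta$. Let $\cP_R$ be the set of probability
measures on $[0,R]$. For $\omega\in\cP_R$, any probability measure $\nu$ on
$[0,\infty)$ and $x\in[0,R]$,
\begin{equation}\label{gain}
\Big|\int J(x,y)(\nu-\omega)(dy)\Big|\le
\theta\gamma(x)\|\nu-\omega\|+C\nu((R,\infty)).
\end{equation}
To see this, move the mass of $\nu$ beyond $R$ to $R$, and integrate by parts.

Put $b_\omega=b+\int J(\cdot,y)\omega(dy)$ and
$Q_\omega(x)=\int_x^Rb_\omega/\sigma$. Since $J(0,y)=-N(0,y)/y$, (H2) gives
$\inf_\omega b_\omega(0)>0$. Thus $Q_\omega=-a_\omega\log x+\text{analytic}$,
with $\inf_\omega a_\omega>0$. The \emph{frozen gas} with parameter $\omega$ is
the system on $(0,R]$, reflected at $R$, given by
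\begin{equation}\label{form}
dx^i_t=\sqrt{2\eps\sigma(x^i_t)}\,dB^i_t+
\Big(c_t(x^i_t)+\frac1n\sum_{j\ne i}K^\circ(x^i_t,x^j_t)\Big)dt
\end{equation}
with $c_t=b_\omega+\eps\sigma'$. Let $\cL$ be its generator. It is reversible
for $\pi\propto e^{-H/\eps}dx$, where
\[
H(x)=\sum_iQ_\omega(x^i)-\frac2n\sum_{i<j}\Lambda(x^i-x^j),\qquad
\Gamma(f)=\eps\sum_i\sigma(x^i)(\partial_if)^2 .
\]
In the coordinate \eqref{lamperti}, $x$ is a smooth function of $u^2$ with
positive derivative. So the frozen gas is of the type described in
Section~\ref{s:lang}, with $C_1$ independent of $n$. The original system
\eqref{sde} also has the form \eqref{form}, without reflection and with
\begin{equation}\label{truec}
c_t(x)=b_n(x)+\int J(x,y)\nu^n_t(dy)-J(x,x)/n .
\end{equation}

The next lemma is the usual order preservation of Dyson's Brownian motion
\cite[Section 4.3]{AGZ}, with a shift of indices. The shift leaves room for a
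difference between the drifts.

\begin{lemma}[Comparison]\label{l:comp}
Let $x_t$ and $y_t$ be two systems of $n$ distinct ordered positive particles.
Suppose that their particles follow \eqref{form} while in $(0,R)$, with adapted,
jointly continuous fields $c$ and $\tilde c$ respectively. Let $1\le k<n$. For
$i\le n-k$, suppose that $x^i$ and $y^{i+k}$ have the same Brownian motion and
that $x^i_0<y^{i+k}_0$. These inequalities persist as long as $x^{n-k}_t<R$ and
$c_t-\tilde c_t<\frac kn\gamma$ on $(0,R)$. During that time, the empirical
distribution functions satisfy $F_{y_t}\le F_{x_t}+k/n$.
\end{lemma}

\begin{proof}
Suppose that a first contact $x^i=y^{i+k}=z\in(0,R)$ occurs. At that time
$K^\circ(z,x^j)\le K^\circ(z,y^{j+k})$ for $j\le n-k$, $j\ne i$. The $k$ last
particles of $x$ have $K^\circ(z,x^j)\le K^\circ(z,\infty)$. The $k$ first
particles of $y$ have $K^\circ(z,y^j)\ge K^\circ(z,0)$. So the drift of
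$y^{i+k}$ exceeds that of $x^i$ by at least
$\tilde c_t(z)-c_t(z)+\frac kn\gamma(z)>0$. With $u$ as in \eqref{lamperti}, the
noise cancels in $u(y^{i+k})-u(x^i)$. This function is therefore $C^1$ near the
contact time, with positive derivative. It cannot reach $0$ from above.
\end{proof}

\subsection{Stationary measures and uniqueness of the flow}

For smooth $f$ with $f'(R)=0$, and $\mu\in\cP_R$, set
\[
\Psi^\omega_f(\mu)=\langle\mu,b_\omega f'\rangle+
\iint\big(\sigma f'(x)-\sigma f'(y)\big)\kappa\coth\kappa(x-y)\,\mu(dx)\mu(dy).
\]
Let $\cS^\omega_0$ be the set where all these functionals vanish, and let
$U^\omega_\mu=Q_\omega-2\Lambda*\mu$ on $(0,R]$. We define $\cS_s^\omega$ and the
Arrhenius flows of the frozen gas by \eqref{stab} and Definition~\ref{def},
using $U^\omega_\mu$. In rule (B) we then take $x,y<R$.

\begin{lemma}\label{l:stat}
\begin{enumerate}[label=(\alph*)]
\item Every $\mu\in\cS_0^\omega$ has a density, bounded by $C(R-x)^{-1/2}$,
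continuous on $[0,R)$ and zero on $[0,c]$, with $C,c$ independent of $\omega$
and $\mu$. Its support is a finite union of intervals. The potential
$U^\omega_\mu$ is $C^1$ on $(0,R)$, with zero derivative on the support.
\item The set $\{(s,\omega,\mu):\mu\in\cS_s^\omega\}$ is closed. On this set,
$U_\mu^\omega$ depends continuously on $(\omega,\mu)$, locally uniformly on
$(0,R]$, and it tends to $+\infty$ at $0$ uniformly.
\item $\mu\in\cS_s$ if and only if $\mu$ is carried by $[0,R_1]$ and
$\mu\in\cS^\mu_s$. In that case $U_\mu-U^\mu_\mu$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We derive a quadratic equation for $G_\mu$, as is classical \cite{DKM}. Let
$p(x)=x(R-x)$ and
\[
w(x)=\frac{p(x)b_\omega(x)}{\sigma(x)}
+2p(x)\int\Big(\kappa\coth\kappa(x-y)-\frac1{x-y}\Big)\mu(dy).
\]
The function $w$ is holomorphic and uniformly bounded on a fixed complex
neighborhood of $[0,R]$. It satisfies $w(0)\ge c$ and $w(R)=0$. For non-real $z$
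in this neighborhood, take $\sigma f'(x)=p(x)/(z-x)$. The equation
$\Psi_f^\omega(\mu)=0$ becomes
$p(z)G_\mu(z)^2+1+\int\frac{w(x)}{z-x}\mu(dx)=0$. Equivalently,
\[
(2pG_\mu+w)^2=\Delta,\qquad
\Delta(z)=w(z)^2+4p(z)\Big(\int\frac{w(z)-w(x)}{z-x}\mu(dx)-1\Big).
\]
Here $\Delta$ is holomorphic and uniformly bounded near $[0,R]$, and real on the
real axis. We have $\Delta(0)=w(0)^2$ and $\Delta(R)=0$, and these values
exclude atoms at $0$ and $R$. A continuous square root of $\Delta$ in the upper
half-plane extends continuously to the real axis. By Stieltjes inversion, $\mu$
has density $\sqrt{\Delta_-}/(2\pi p)$. Moreover
$-p\,(U^\omega_\mu)'=\Re(2pG_\mu+w)$ is continuous, with modulus
$\sqrt{\Delta_+}$. This proves (a).

(b) The map $(\omega,\mu)\mapsto\Psi_f^\omega(\mu)$ is continuous. The density
bound and the form of $Q_\omega$ give the statements on $U_\mu^\omega$. A failure
of \eqref{stab} consists of two strict inequalities. It persists under small
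perturbations, because points of the limiting support are limits of points of
the supports.

(c) We have $\Psi_f^\mu(\mu)=\Psi_f(\mu)$ and $-\sigma(U_\mu^\mu)'=v_\mu$. Now use
Lemma~\ref{l:conf}(c). By \eqref{R}, $U_\mu$ increases on $[R,\infty)$, so the
points $y>R$ add nothing to \eqref{stab}.
\end{proof}

Several statements below hold for \emph{either system}, meaning the original one
or a frozen gas. In these statements we omit the superscript $\omega$, and
$\nu^n_t$ is the empirical measure of the system in question.

\begin{lemma}\label{l:touch}
For either system, let $\mu,\nu\in\cS_0$ satisfy
$D=\|\mu-\nu\|=\max(F_\mu-F_\nu)>0$. Let $[p,q]$ be a connected component of
$\{F_\mu-F_\nu=D\}$. Then $0<p<q<R$, $p\in\supp\mu$ and $q\in\supp\nu$, and
$U_\nu-U_\mu$ is strictly increasing on $[p,q]$. In particular,
$U_\mu(q)<U_\mu(p)$ or $U_\nu(p)<U_\nu(q)$.
\end{lemma}

\begin{proof}
The function $F=F_\mu-F_\nu$ is continuous, vanishes at $0$ and $R$, and is
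$C^1$ in between. For $x\in[p,q]$ we thus have $D-F(y)=o(|x-y|)$. Integration by
parts gives
\[
\mathrm{p.v.}\!\int K^\circ(x,y)\,dF(y)
=D\big(K^\circ(x,0)-K^\circ(x,R)\big)+\int_0^R(D-F(y))\,\partial_yK^\circ(x,y)\,dy
\ge D\gamma(x).
\]
For the original system, the contribution of $J$ is at most $\theta D\gamma(x)$
in modulus, by \eqref{gain}. In both cases $U_\nu'>U_\mu'$ on $[p,q]$. If
$p\notin\supp\mu$, then $F$ is nonincreasing near $p$, and the component would
extend to the left of $p$. Likewise $q\in\supp\nu$. Finally, $p=q$ would give
$U'_\mu(p)=U'_\nu(p)=0$.
\end{proof}

\begin{proposition}\label{p:uniq}
For either system, if $(\mu_s)$ and $(\nu_s)$ are Arrhenius flows, then
$D(s)=\|\mu_s-\nu_s\|$ is nonincreasing.
\end{proposition}

\begin{proof}
The function $D$ is continuous. It suffices to show that if $r>0$ and $D(r)>0$,
then $D(s)\ge D(r)$ for all $s<r$ close to $r$. Write $\mu=\mu_r$ and
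$\nu=\nu_r$. Exchanging them if necessary, take $p,q$ from Lemma~\ref{l:touch}.
We treat the case $U_\mu(q)<U_\mu(p)$; the other case is its mirror image. By
(A), $M=\max_{[p,q]}U_\mu\ge U_\mu(p)+r$. Let $x$ be the last point of $[p,q]$
where $U_\mu=M$.

\emph{The flow $\nu$ cannot cross $x$ to the right.} Let $a$ be the last point
of $[p,x]$ where $U_\mu=M-r$. On $(a,x]$ we have $M-r<U_\mu\le M$. Since
$U_\nu-U_\mu$ is strictly increasing, $U_\nu(x)-U_\nu(a)>r$. For the same
reason, every $z\in(a,x]$ satisfies
\[U_\nu(a)<U_\nu(z),\qquad \max_{[a,z]}U_\nu<U_\nu(z)+r .\]
Choose $a'\in(a,x)$ with $U_\nu(x)-U_\nu(a')>r$. For $s$ near $r$, these strict
inequalities remain true with $(\nu_s,s)$ in place of $(\nu,r)$, uniformly in
$z\in[a',x]$. Then (A) gives $\nu_s([a',x])=0$. By (B), $F_{\nu_s}(x)$ is
nondecreasing near $r$.

\emph{The flow $\mu$ cannot cross $x$ to the left.} Let $x_1$ be the first point
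after $x$ where $U_\mu=M-r/2$, and let $M_1=\max_{[x_1,q]}U_\mu<M$. Choose $\ell$
with $\max(U_\mu(q),M_1-r)<\ell<M-r$. Let $y$ be the first point after $x$ where
$U_\mu=\ell$. Every $z\in[x,y)$ satisfies
\[U_\mu(y)<U_\mu(z),\qquad \max_{[z,y]}U_\mu<U_\mu(z)+r ,\]
as one sees separately for $z\le x_1$ and $z\ge x_1$. Choose $y'\in(x,y)$ with
$U_\mu(y')<M-r$. As before, $\mu_s([x,y'])=0$ for $s$ near $r$, and
$F_{\mu_s}(x)$ is nonincreasing near $r$.

For $s<r$ close to $r$, we conclude that
$D(s)\ge F_{\mu_s}(x)-F_{\nu_s}(x)\ge D(r)$.
\end{proof}

\subsection{Low barriers are crossed, high barriers are not}

In Lemmas~\ref{l:escape} and~\ref{l:trap} we consider one frozen gas, and omit
$\omega$. We identify a configuration with a finite set $X$, and write
\[
u_X(y)=H(X\cup\{y\})-H(X)=Q(y)-\frac2n\sum_{z\in X}\Lambda(y-z).
\]
Lemma~\ref{l:pot} compares $u_X$ with $U_\mu$ when $\frac1n\sum_{z\in X}\delta_z$
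is close to $\mu\in\cS_0$.

\begin{lemma}[Escape]\label{l:escape}
Let $t_n\to\infty$ with $\eps\log t_n\to s<\infty$. Let $\varphi_n$ be
probability densities with $\cI(\varphi_n)\le Cn^2/t_n$. Under $\varphi_n\pi$, the
distance from the empirical measure $\nu^n$ to $\cS_s$ tends to $0$ in
probability.
\end{lemma}

\begin{proof}
Let $f'(R)=0$, $F=\langle\nu^n,f\rangle$ and $\Psi=\Psi_f(\nu^n)$. Uniformly,
$\cL F=\Psi+o(1)$ and $\Gamma(F)+\Gamma(\Psi)\le Cn^{-2}$. Integration by parts
gives
\[
\int\Psi^2\varphi_n\,d\pi=o(1)-\int\Gamma(\varphi_n\Psi,F)\,d\pi
\le o(1)+\frac Cn\sqrt{\cI(\varphi_n)}\longrightarrow0 .
\]
So every limit point of the law of $\nu^n$ is carried by $\cS_0$. It remains to
show that each $\mu\in\cS_0\setminus\cS_s$ has a neighborhood $\cN$ whose
probability tends to $0$. We use paths, as in \cite{HKS}, chosen so that no
particle has to cross another.

Write $U=U_\mu$. There are $x_0\in\supp\mu\cap(0,R)$ and $y_0$ with
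$U(y_0)<\ell:=U(x_0)$ and $\max_{[x_0,y_0]}U\le\ell+h$, where $0\le h<s$. We
treat $y_0>x_0$; the other case is symmetric. Take $\delta>0$ with
$h+19\delta<s$ and $U(y_0)<\ell-10\delta$. Replace $y_0$ by the first point after
$x_0$ where $U=\ell-10\delta$. Choose disjoint small open intervals $I\ni x_0$
and $I'$, the latter with right endpoint $y_0$, such that $|U-\ell|\le\delta$ on
$I$ and $U\le\ell-9\delta$ on $I'$. On their convex hull,
$\ell-10\delta\le U\le\ell+h+\delta$. Choose $\rho>0$ so that $Q$ oscillates by
at most $\delta$ on subintervals of this hull of length $2\rho$.

Take $\cN$ small and $n$ large, and let $X$ have its empirical measure in $\cN$.
Then $X$ meets $I$. By Lemma~\ref{l:pot}(c), the set $Z(X)$ of points
$z\in I'$ with $u_X(z)\le\ell-8\delta$ has measure at least $|I'|/2$. By
Lemma~\ref{l:pot}(a,b), if $X'$ differs from $X$ by at most three points, then
$u_{X'}\ge U-\delta$ everywhere, and $u_{X'}\le U+\delta$ at distance at least
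$\rho$ from $X'$.

Fix $z\in Z(X)$, and let $\xi_1<\dots<\xi_{n+1}$ be the points of $X\cup\{z\}$.
Say that $z=\xi_{q+1}$, and that $\xi_p$ is the last of these points in $I$. Let
$X_j=(X\cup\{z\})\setminus\{\xi_j\}$, so that $X_{q+1}=X$. For $p\le j\le q$,
\[
H(X_j)-H(X)=u_{X\setminus\{\xi_j\}}(z)-u_{X\setminus\{\xi_j\}}(\xi_j),\qquad
u_{X\setminus\{\xi_j\}}(z)\le u_X(z)+\frac Cn\le\ell-7\delta .
\]
Hence
\begin{equation}\label{ends}
H(X_j)\le H(X)+4\delta\quad(p\le j\le q+1),\qquad H(X_p)\le H(X)-5\delta .
\end{equation}

We go from $X_{j+1}$ to $X_j$ by sliding one particle $y$ from $\xi_j$ to
$\xi_{j+1}$. The other particles form the set $X'=X_j\cap X_{j+1}$, which does
not meet $[\xi_j,\xi_{j+1}]$. Write $X_{j,y}=X'\cup\{y\}$. If $y$ is at distance
at least $\rho$ from both endpoints, then
\[H(X_{j,y})-H(X_{j+1})=u_{X'}(y)-u_{X'}(\xi_j)\le h+13\delta .\]
Any other $y$ lies in an interval of length at most $2\rho$, each end of which is
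either such a point or one of $\xi_j,\xi_{j+1}$. Since $u_{X'}-Q$ is convex on
$[\xi_j,\xi_{j+1}]$, we obtain for all $y$
\begin{equation}\label{top}
H(X_{j,y})\le H(X)+h+18\delta .
\end{equation}

Let $\psi=\sqrt{\varphi_n}$. The whole path from $X$ to $X_p$ has length at most
$R$. So for almost every $(X,z)$,
\[
\psi(X)^2\le2\psi(X_p)^2+
2R\sum_{j=p}^q\int_{\xi_j}^{\xi_{j+1}}(\partial_j\psi)^2(X_{j,y})\,dy .
\]
Multiply by the density of $\pi$ at $X$, and integrate over $z\in Z(X)$ and over
$X$. For fixed $p,q,j$, the maps $(X,z)\mapsto(X_p,\xi_p)$ and
$(X,z,y)\mapsto(X_{j,y},\xi_j,\xi_{j+1})$ are permutations of coordinates. Also,
$\sigma(y)$ is bounded below. By \eqref{ends} and \eqref{top},
\[
\int_{\{\nu^n\in\cN\}}\varphi_n\,d\pi\le Cn^2e^{-5\delta/\eps}
+Cn^3\eps^{-1}e^{(h+18\delta)/\eps}\,\cI(\varphi_n)\longrightarrow0 .\qedhere
\]
\end{proof}

For the opposite bounds we use \emph{tilted} gases. These have at most $n$
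particles, and $Q$ is replaced by $Q+\phi$, where $\phi$ is $C^1$ with compact
support in $(0,R)$. They are defined by Girsanov's theorem, and they preserve the
corresponding Gibbs measure. Start such a gas from its Gibbs measure conditioned
on a set $D$, denoted by $\pi_D$, and let $\tau$ be the exit time from $D$. By
invariance, $\PP(x_t\in\cdot\,,\ t<\tau)\le\pi_D$. Let $\Phi\ge0$ be smooth and
satisfy the Neumann condition at $R$. With $\cL$ the tilted generator, It\^o's
formula gives
\begin{equation}\label{exit}
\PP\Big(\sup_{t\le T\wedge\tau}\Phi(x_t)\ge1\Big)\le\pi_D(\Phi)+T\,\pi_D(|\cL\Phi|).
\end{equation}

\begin{lemma}[Trapping]\label{l:trap}
Let $s\ge0$, $\mu\in\cS_s$ and $\eta\in(0,1/4)$. There is $\delta>0$ such that,
uniformly over initial configurations with $\|\nu^n_0-\mu\|\le\eta$, w.h.p.\
$\|\nu^n_t-\mu\|\le4\eta$ for all $t\le e^{(s+\delta)/\eps}$.
\end{lemma}

\begin{proof}
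\emph{Step 1: a small tilt raises the barriers.} Write $U=U_\mu$. We construct
disjoint open intervals $I_1,\dots,I_p\subset(0,R)$, bounded away from $0$, of
positive $\mu$-mass and covering $\supp\mu\cap(0,R)$. Their endpoints other than
$R$ are called walls. We also construct a tilt $\phi$, zero on $\supp\mu$ and
with $\sigma|\phi'|\le\eta\gamma$, such that for some constants $\ell_j$,
\[
U+\phi\ge\ell_j\ \text{ on }I_j,\qquad
U=\ell_j\ \text{ on }I_j\cap\supp\mu,\qquad
U+\phi>\ell_j+s\ \text{ at the walls of }I_j .
\]

Suppose $s>0$. For $x\in\supp\mu\cap(0,R)$, let $I(x)$ be the component of
$\{U<U(x)+s\}\cap(0,R)$ containing $x$. By \eqref{stab}, $U\ge U(x)$ on $I(x)$.
If $I(x)$ meets $I(x')$ and $U(x)\le U(x')$, then $I(x)\subset I(x')$. This
forces $U(x)=U(x')$ and $I(x)=I(x')$. We take these finitely many intervals, and
let $\phi$ be a sum of small nonnegative bumps at the walls.

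Suppose $s=0$. Let the $I_j$ be the $\rho$-neighborhoods in $(0,R)$ of the
components of the support. For $x\in I_j\setminus\supp\mu$, with nearest edge
$e$, put $\phi(x)=\big|\int_e^x(|U'(y)|+|y-e|)\,dy\big|$. Since $U'$ is
continuous and $U'(e)=0$, this extends to a tilt whose $C^1$ norm tends to $0$
with $\rho$.

\emph{Step 2: the tilted gas stays near $\mu$.} Choose $\delta,\rho'>0$ such that
$U+\phi\ge\ell_j+s+4\delta$ within distance $\rho'$ of the walls of $I_j$. Add
the point $R$ to $I_j$ if it is an endpoint. Let $D$ be the set of
configurations with $n_j$ points in $I_j$, as in Lemma~\ref{l:ldp}. That lemma
applies to $\pi_D$.

Label the particles of each $I_j$ at random. Given the set $X$ of the other
particles, a particle of $I_j$ has density proportional to
$e^{-(u_X+\phi)/\eps}$ on $I_j$. Suppose that $X$ is close to $\mu$. By
Lemma~\ref{l:pot}(a), $u_X+\phi\ge\ell_j+s+3\delta$ near the walls. By
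Lemma~\ref{l:pot}(c) and Jensen's inequality on $I_j\cap\supp\mu$, the
normalizing integral is at least $ce^{-(\ell_j+\delta)/\eps}$. Therefore
\begin{equation}\label{wall}
\pi_D(\text{some particle is within $\rho'$ of a wall})\le Cne^{-(s+2\delta)/\eps}.
\end{equation}

Apply \eqref{exit} with $T=e^{(s+\delta)/\eps}$ and
\[
\Phi=\sum_if_0(x^i)+\chi\big(\langle\nu^n,f_1\rangle,\dots,\langle\nu^n,f_m\rangle\big).
\]
Here $f_0\ge0$ equals $1$ at the walls and is supported within $\rho'$ of them.
All the $f_l$ are smooth, with $f_l'(R)=0$. The smooth function $\chi\ge0$ is
chosen so that the second term vanishes near $\mu$, and is at least $1$ when
$\|\nu^n-\mu\|\ge\eta$. Symmetrizing the interaction gives
$\Phi+|\cL\Phi|\le Cn$. Both functions vanish outside the union of the event in
\eqref{wall} and an event of probability $O(e^{-cn^2})$. Since $\Phi\ge1$ on exit
from $D$, w.h.p.\ the tilted gas stays within $\eta$ of $\mu$ up to time $T$.

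\emph{Step 3: comparison.} Let $k=\lceil2\eta n\rceil+1$. Take two copies of the
tilted gas. The indices of their Brownian motions are shifted by $k$ and by $-k$
relative to those of the frozen gas, and the missing motions are independent.
W.h.p.\ each copy starts within $2\eta<k/n$ of $\nu_0^n$. This gives the initial
inequalities of Lemma~\ref{l:comp}. Applying that lemma once on each side, we get
$\|\nu^n_t-\mu\|\le\eta+k/n$ up to time $T$.
\end{proof}

\begin{lemma}[No crossing]\label{l:cross}
For either system, let $\mu\in\cS_0$ and $0<x<y<R$. Suppose that $\mu([x,y])=0$
and $0<s<U_\mu(y)-U_\mu(x)$. Then $\mu$ has an open neighborhood $\cN$ such that,
uniformly in the initial configuration, w.h.p.
\[
\nu^n_t([0,y])\ge\nu^n_0([0,x])\quad
\text{for all $t\le e^{s/\eps}$ before the exit from $\cN$.}
\]
The mirror statement holds for $y<x$.
\end{lemma}

\begin{proof}
Choose $x<x'<y'<y$, a small interval $I\subset(x',y')$, $\delta>0$ and a smooth
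function $V$ such that $V'<U_\mu'$ on $[x',y']$, and $V>\sup_IV+s+3\delta$ near
$x'$ and $y'$. This is possible: take $I$ close to $x$ and $y'$ close to $y$, and
let $V$ drop steeply just after $x'$.

Let $\zeta>0$ be small, $k=n\nu^n_0([0,x])$ and $L=\min(k,\lfloor\zeta n\rfloor)$.
We may assume $k\ge1$. Consider a tilted gas of $L$ particles
$(z^i)_{k-L<i\le k}$, whose potential equals $V$ on $[x',y']$. Start it from its
Gibbs measure conditioned to lie in $(x',y')$. In the conditional law of one
particle, the interaction term is at least $-C\zeta$, and its average over $I$ is
at most $C\zeta$. So \eqref{wall} holds for small $\zeta$, with walls $x'$ and
$y'$. By \eqref{exit}, w.h.p.\ this gas stays in $(x',y')$ up to time
$e^{s/\eps}$.

Let $\lambda^i$ be the particles of the system, and give $z^i$ the Brownian motion
of $\lambda^i$. Initially $\lambda^i\le x<z^i$. Take
$\cN\subset\{\nu:\nu([x,y])<\zeta\}$, and suppose that a first contact
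$\lambda^i=z^i=z$ occurs while $\nu^n_t\in\cN$. If $k>L$, then $\lambda^{k-L}<x$,
since otherwise $[x,y]$ would hold $L+1>\zeta n$ particles. Split the interaction
in the drift of $\lambda^i$ into three parts.
\begin{itemize}[nosep]
\item The indices in $(k-L,k]$ contribute at most
$\frac1n\sum_{j\ne i}K^\circ(z,z^j)+C\zeta$.
\item The other particles of $[x,y]$ lie to the right of $z$, so their
contribution is nonpositive.
\item The rest are the particles outside $[x,y]$, except at most $\zeta n$ of
them, and the kernel is bounded there. For small $\cN$, their contribution is
within $C\zeta$ of that of $\mu$.
\end{itemize}
So the drift of $z^i$ exceeds that of $\lambda^i$ by at least
$\sigma(z)(U_\mu'-V')(z)-C\zeta-o(1)$. This is positive for small $\zeta$. As in
Lemma~\ref{l:comp}, there is no contact. Hence $\lambda^k<z^k<y$.
\end{proof}

\subsection{From relaxation to convergence}

For either system, we say that a sequence of solutions \emph{relaxes} if it has
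the following property.
\begin{quote}
For all $\eta,S>0$ there is $\delta>0$ such that, if $t_n\to\infty$ and
$\eps\log t_n\to s\le S$, then w.h.p.\ there is $\mu\in\cS_{(s-\eta)_+}$ with
$\|\nu^n_t-\mu\|\le\eta$ for all $t\in[t_n,e^{(s+\delta)/\eps}]$.
\end{quote}
The measure $\mu$ may be random.

\begin{proposition}\label{p:conv}
For either system, consider a sequence of solutions that relaxes. Suppose that
$\nu^n_t$ converges in probability to a non-random $\nu_t$, for each $t$ in an
unbounded set. Then $\nu_t$ converges along this set to some
$\nu_\infty\in\cS_0$. There is an Arrhenius flow $\bar\nu$ started at
$\nu_\infty$, and \eqref{conv} holds.
\end{proposition}

\begin{proof}
We use the L\'evy metric, which is complete and is dominated by $\|\cdot\|$. Let
$t_n,t_n'\le n$ both tend to infinity. Relaxation with $s=0$ gives
$\|\nu^n_{t_n}-\nu^n_{t'_n}\|\to0$ in probability. If $t_n$ runs slowly enough
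through a given divergent sequence of the unbounded set, then $\nu^n_{t_n}$ is
asymptotically close to $\nu_{t_n}$. Hence $(\nu_t)$ is Cauchy. Call its limit
$\nu_\infty$. It also follows that $\nu^n_{t_n}\to\nu_\infty$ in probability for
every divergent $t_n\le n$.

It suffices to prove \eqref{conv} for such $t_n$. Let
$Z^n_s=\nu^n_{t_ne^{s/\eps}}$ for $s\in[0,S]$. Apply relaxation on a grid of mesh
$\delta/4$. This shows that the $Z^n$ are asymptotically equicontinuous, and
asymptotically close to the compact set $\cS_0$. They are therefore tight. Let
$Z$ be a limit point in law. Then $Z_0=\nu_\infty$. By relaxation and
Lemma~\ref{l:stat}, $Z_s\in\cS_s$ almost surely for rational $s$, and then for
all $s$. This is (A).

For (B), fix rationals $0<x<y<R$ and $s>0$. The measures to which
Lemma~\ref{l:cross} applies are covered by countably many of its neighborhoods
$\cN$. For each of them, and for rationals $r<r'<s$, the set of paths
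\[
\big\{Z_u\in\cN\text{ for all }u\in[r,r'],\quad Z_{r'}([0,y])<Z_r([0,x))\big\}
\]
is open. By the Markov property and Lemma~\ref{l:cross}, it is null for the limit
law. Discard all these sets and their mirror images. Now suppose that the
hypothesis of (B) holds on an interval, for a segment inside $(0,R)$. Near any
time $u$ of this interval, shrink the segment slightly to rational endpoints, and
choose a rational $s$ between $u$ and the height of the slope. The monotonicity
required by (B) then holds near $u$, hence on the whole interval. For the
original system, (B) is trivial for a segment that reaches $[R,\infty)$, since
all the mass then lies to its left.

So $Z$ is an Arrhenius flow started at $\nu_\infty$. By
Proposition~\ref{p:uniq} it is unique, hence non-random, and consistent as $S$
varies. Thus $Z^n\to Z$ in probability. The convergence is uniform in Kolmogorov
distance, because $\cS_0$ is compact and consists of atomless measures. Since
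$\eps\log t_n\to0$ and $Z$ is uniformly continuous, \eqref{conv} follows.
\end{proof}

\begin{proposition}[The frozen gas]\label{p:frozen}
Let $\omega\in\cP_R$ and $\eta,S>0$. There is $\delta>0$ such that, if
$t_n\to\infty$ and $\eps\log t_n\to s\le S$, the frozen gas satisfies
\[
\sup_x\ \inf_{\mu\in\cS^\omega_s}\
\PP_x\Big(\sup_{t_n\le t\le e^{(s+\delta)/\eps}}\|\nu^n_t-\mu\|>\eta\Big)
\longrightarrow0 .
\]
The supremum is over all initial configurations.
\end{proposition}

\begin{proof}
We first show that every sequence of initial configurations relaxes, with
$\delta$ independent of the sequence. Apply Lemma~\ref{l:trap}, with $\eta/5$, to
each point of the compact set $\{(s,\mu):s\le S,\ \mu\in\cS_s^\omega\}$. Extract a
finite cover by sets $\{|s-s_l|<\delta_l/2,\ \|\mu-\mu_l\|<\eta/10\}$, and put
$\delta=\min_l\delta_l/2$. Let $\tau$ be uniform on $[1,t_n]$ and independent of
the gas. By Lemma~\ref{l:lang}(a) and convexity, the law at time $\tau$ has a
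density with $\cI\le Cn^2/t_n$. By Lemma~\ref{l:escape}, w.h.p.\ $\nu^n_\tau$ is
within $\eta/10$ of some $\mu\in\cS_s^\omega$. It is then within $\eta/5$ of some
$\mu_l$ with $s+\delta\le s_l+\delta_l$. By the Markov property and
Lemma~\ref{l:trap}, it stays within $\eta$ of $\mu$ up to time
$e^{(s+\delta)/\eps}$. This proves relaxation.

It remains to make $\mu$ non-random. Use the $\delta$ that corresponds to
$\eta/3$, and take any sequence of initial configurations. By
Lemma~\ref{l:lang}(b), two independent copies have asymptotically equal empirical
measures at each fixed time. So every subsequence has a further subsequence along
which $\nu^n_t$ has a non-random limit for each integer $t$. Along it,
Proposition~\ref{p:conv} gives a non-random flow $\bar\nu$. Relaxation gives
$\|\bar\nu_r-\bar\nu_s\|\le2\eta/3$ for $r\in[s,s+\delta]$. The probability in the
statement therefore tends to $0$ for $\mu=\bar\nu_s$.
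\end{proof}

\subsection{Return to the non-reversible system}

\begin{proposition}\label{p:loop}
Every confined sequence of solutions of \eqref{sde} relaxes.
\end{proposition}

\begin{proof}
Fix $\eta,S>0$. By Lemma~\ref{l:stat}(b,c) and compactness, there is
$\rho\in(0,\eta/2)$ such that, for all $s\le S$ and $\omega\in\cP_R$,
\begin{equation}\label{self}
\mu\in\cS^\omega_s,\quad\|\mu-\omega\|\le2\rho,\quad\mu((R_1,R])\le2\rho
\quad\Longrightarrow\quad
\operatorname{dist}(\mu,\cS_{(s-\eta)_+})<\eta/2 .
\end{equation}
We may take $\rho<1$. Let $\eta'=(1-\theta)\rho/8$, $r_0=1$ and
$r_{j+1}=\theta r_j+4\eta'$. Then $r_j$ decreases to $\rho/2$, so we can choose
$M$ with $r_{M-1}\le\rho$. The set $\bigcup_\omega\cS^\omega_0$ is compact for
$\|\cdot\|$. Let $\Omega\subset\cP_R$ be a finite $\eta'$-net of it. Take
$\delta$ for which Proposition~\ref{p:frozen} holds with accuracy $\eta'$, for
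every $\omega\in\Omega$.

Let $t_n\to\infty$ with $\eps\log t_n\to s\le S$. Put $\tau_j=jt_n/M$ and
$T=e^{(s+\delta)/\eps}$. We construct $\omega_j\in\Omega$, measurable at time
$\tau_j$, such that w.h.p.
\begin{equation}\label{ind}
\|\nu^n_t-\omega_j\|\le r_j\qquad\text{for all }t\in[\tau_j,T].
\end{equation}
For $j=0$ any choice works.

Assume \eqref{ind} for some $j<M$. Let $\chi:[0,\infty)\to[0,R)$ be an increasing
homeomorphism with $\chi(x)\le x$, equal to the identity on $[0,R_1]$. At time
$\tau_j$, start two frozen gases with parameter $\omega_j$ from the configuration
$(\chi(\lambda^i_{\tau_j}))_i$. Let $k=\lceil(\theta r_j+\eta')n\rceil$. Drive
them by the Brownian motions of $\lambda$, with indices shifted by $k$ and by
$-k$, completed by independent ones.

By confinement, w.h.p.\ $\lambda^{n-k}_t\le R_1$ for all $t\le T$. In particular
$\lambda^i<\chi(\lambda^{i+k})$ and $\chi(\lambda^i)<\lambda^{i+k}$ at time
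$\tau_j$, for all $i\le n-k$. By \eqref{gain} and \eqref{ind}, the field
\eqref{truec} satisfies w.h.p., on $[\tau_j,T]\times(0,R)$,
\[
|c_t-b_{\omega_j}-\eps\sigma'|\le\theta r_j\gamma+C\nu^n_t((R,\infty))+o(1)
<\frac kn\gamma .
\]
By Lemma~\ref{l:comp}, the distribution functions of the two gases bound
$F_{\nu^n_t}$ from above and from below, up to $k/n$.

Conditionally on the past at time $\tau_j$, the two gases have the same law.
Proposition~\ref{p:frozen} therefore gives a single
$\mu_{j+1}\in\cS_s^{\omega_j}$, measurable at time $\tau_j$, such that w.h.p.\
both gases stay within $2\eta'$ of $\mu_{j+1}$ on $[\tau_{j+1},T]$. (The extra
$\eta'$ lets us choose $\mu_{j+1}$ in a finite net of $\cS_s^{\omega_j}$, which
settles measurability.) Hence w.h.p.
\[
\|\nu^n_t-\mu_{j+1}\|\le\frac kn+2\eta'\le\theta r_j+3\eta'+\frac1n
\qquad\text{on }[\tau_{j+1},T].
\]
The net $\Omega$ may be taken with radius strictly less than $\eta'$. A point
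$\omega_{j+1}\in\Omega$ nearest to $\mu_{j+1}$ then satisfies \eqref{ind} at step
$j+1$.

After $M$ steps, w.h.p.\ $\nu^n_t$ is within $\rho$ of both $\omega_{M-1}$ and
$\mu_M\in\cS_s^{\omega_{M-1}}$, for all $t\in[t_n,T]$. By confinement,
$\mu_M((R_1,R])\le2\rho$ w.h.p. Now \eqref{self} applies to $\mu_M$, and ends the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:steady}]
Take $R_0=0$. By Lemma~\ref{l:stat}, there is $c>0$ such that, for every
$\mu\in\cS_0$, the support lies in $[c,R]$ and $U_\mu$ is larger on $(0,c)$ than
on the support. Choose $S_0$ larger than the oscillation of every $U_\mu$ on
$[c,R]$. For $s\ge S_0$, condition \eqref{stab} then says exactly that $\supp\mu$
consists of global minima of $U_\mu$. By the last assertion of
Lemma~\ref{l:touch}, at most one element of $\cS_0$ has this property.

Put $S_*=S_0+2$, and let $t_n\ge e^{S_*/\eps}$. By Lemma~\ref{l:conf}(b), the
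solutions shifted by $t_n-e^{(S_0+1)/\eps}$ are confined. Apply
Proposition~\ref{p:loop} with $s=S_0+1$ and any $\eta<1$. It shows that
$\cS_{S_0}$ is nonempty, so $\cS_{S_0}=\{\mu_*\}$. It also shows that
$\|\nu^n_{t_n}-\mu_*\|\to0$ in probability. Since $t_n$ is arbitrary, the uniform
statement follows. Finally, the drift of $m_1$ is at most $C_0-c_0m_1$, so every
invariant law satisfies $\E m_1\le C_0/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For (ii), the solutions are confined by Lemma~\ref{l:conf}(a), and they relax by
Proposition~\ref{p:loop}. Lemma~\ref{l:mf} and Proposition~\ref{p:conv} give the
result.

For (i), let $\mu\in\cS_0$, and apply (ii) with $\nu_0=\mu$. By
Lemma~\ref{l:mf}, $\nu_t=\mu$ for all $t$, so we obtain a flow started at $\mu$.
Uniqueness and contraction are Proposition~\ref{p:uniq}. The last assertion
follows from (A), since $\cS_s=\{\mu_*\}$ for $s\ge S_*$.
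\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The limits follow from Theorem~\ref{th:main} for $s<\infty$, and from
Theorem~\ref{th:steady} for $s=\infty$. We always have $\bar\nu_s\in\cS_s$.
Conversely, let $\mu\in\cS_s$. The constant curve $\mu$ is an Arrhenius flow on
$[0,s]$. So $\nu_0=\mu$ gives $\bar\nu_s=\mu$, by Proposition~\ref{p:uniq}. This
proves both equivalences.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:concave}]
Concavity gives $g^2+h^2\le C(1+x)$, $(g^2)'(0)>0$ and
$\sup_yN(0,y)/y=(g^2)'(0)h^2(0)$. This yields (H1) and (H2). Since $N(x,\cdot)$
is concave,
\[
(x-y)^2\partial_yK(x,y)=N(x,y)+(x-y)\partial_yN(x,y)\ge N(x,x)\ge0,
\]
which yields (H3).

If \eqref{sde} is reversible, then the drifts divided by $\sigma(\lambda^i)$ form
a gradient. So $\partial_yK(x,y)/\sigma(x)$ is symmetric, that is,
\[\sigma(y)\big(N+(x-y)\partial_yN\big)=\sigma(x)\big(N+(y-x)\partial_xN\big).\]
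At $y=0$ this reads $N(x,0)=x\,\partial_xN(x,0)$. Hence $N(x,0)=h^2(0)g^2(x)$ is
linear.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:ex}]
The jumps of the two terms of $q$ across the support cancel. So $q(z)$ is the sum
of a quadratic polynomial with leading coefficient $2\pi c$ and of $-a/z$, where
$a=2\pi cx_0\sqrt{24}$. On the support, $-P\le1$ and $|x-x_0|/x\le2$. Hence
$c\ge1/4$ and $a>1$. It follows that $b$ is analytic, that
$b(0)\ge a\sigma'(0)>\sigma'(0)$, and that $b(x)/x\to-\infty$.
Proposition~\ref{p:concave} applies.

By construction $U_\mu'=q-2\Re G_\mu$. This vanishes on the support, so
$\mu\in\cS_0$. Off the support it equals $2\pi c(x-x_0)\sqrt{P(x)}/x$. The branch
of $\sqrt P$ is negative on $(2,3)$, and positive on $(0,1)$ and $(4,\infty)$.
Thus $U_\mu$ decreases on $(0,1)$, rises by $h_1$ on $[2,x_0]$, falls by
$h_2>h_1$ on $[x_0,3]$, and increases on $(4,\infty)$. Therefore $\mu\in\cS_s$
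exactly when $s\le h_1$. We conclude as in the proof of Corollary~\ref{cor}.
\end{proof}

\end{document}
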